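# A Short Proof of the Stability Condition for Remote Estimation of Multiple Systems over Multiple Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Quevedo, Johansson, Vucetic and Li characterized when several linear systems can be remotely estimated with bounded mean-square error over shared on/off Markov channels. In their model the sensors run stable steady-state Kalman filters, the channel chain is ergodic and observed one slot late, and each packet uses at most one frequency. We give a short, self-contained proof of their theorem. It writes the error at a fixed time as a weighted sum of tail probabilities of the age of information. A one-step recursion bounds these tails from below, and a counting argument bounds them from above. We also observe that the infimum over matrix products in their condition is attained by a single matrix.

**Index Terms.** Remote estimation, Kalman filtering, scheduling, Markov fading channel, age of information.

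## I. Introduction

### A. Motivation

When sensors outnumber the available frequencies, a scheduler must decide in each slot who transmits and on which frequency. Fading makes packet losses persist over time, and an unstable plant amplifies the estimation error throughout each outage. It may therefore happen that no schedule keeps the error bounded.

Liu et al. [1] identified the threshold: a stabilizing schedule exists exactly when $\rho_{\max}^2\lambda_\infty<1$. Here $\rho_{\max}$ is the largest spectral radius of the plants, and $\lambda_\infty$ is the lower spectral radius of a family of packet-loss matrices. The statement is compact, but its proof is long.

This note addresses the question: **can the threshold be read directly from the probability of a long outage?**

### B. Related Works

Three lines of work are relevant.

**Estimation cycles.** The single-sensor problem was solved in [2] by cutting time into cycles between deliveries. The proof in [1] extends this method. It studies the embedded chain of channel states that precede a cycle, and expresses the average cost as a ratio of cycle averages. It then treats two types of policies and two classes of channel states separately. The semi-Markov extension [3] follows the same steps. We know of no other proof of the theorem.

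**Age-based scheduling.** Serving the oldest source first is a standard rule, known to deliver packets in round-robin order [4]. For memoryless erasure channels, Srivastava et al. [5] proved an exponential bound on the age tail under this rule, with a matching lower bound for all policies. Our proof rests on a pair of bounds of that kind for correlated Markov channels. The lower bound uses multiplicative dynamic programming, as in Howard and Matheson [6].

**Matrices with independently chosen rows.** For such families of non-negative matrices, the extremal growth rates of products are attained by single matrices. This is due to Blondel, Nesterov and Protasov [7], [8], and Kozyakin [9] gave a short proof. Our proof of the stability theorem does not need this result. We use it only to simplify the condition afterwards.

### C. Contributions

We prove [1, Theorem 1] in full, including the boundary case $\rho_{\max}^2\lambda_\infty=1$ and plants with $\rho_{\max}=1$. The proof consists of one identity and two tail bounds. Its only outside tools are Gelfand's formula, the convergence of a finite ergodic chain, and Fatou's lemma. It needs no estimation cycles, no embedded chain, and no classification of policies or states.

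The argument also gives slightly more. When the condition fails, the expected error tends to infinity even for randomized policies that use the whole channel history. When it holds, the expected error is bounded uniformly in time.

*Notations:* $\rho(\cdot)$ is the spectral radius, $\mathbf 1$ is the all-ones vector, and $(\cdot)^*$ is the conjugate transpose. We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm. Thus $\|\mathbf X\|=\|\mathbf X\mathbf 1\|$ when $\mathbf X$ has non-negative entries. Vector inequalities are entrywise.

## II. System Model

We use the model of [1]. There are $N$ processes

$$
\mathbf x_n(t+1)=\mathbf A_n\mathbf x_n(t)+\mathbf w_n(t),\qquad 
\mathbf y_n(t)=\mathbf C_n\mathbf x_n(t)+\mathbf z_n(t),
$$

driven by independent white Gaussian noises with covariances $\mathbf W_n$ and $\mathbf Z_n$. They are numbered so that $\rho_{\max}\triangleq\max_n\rho(\mathbf A_n)=\rho(\mathbf A_1)$.

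### A. Local Estimation

Let $\zeta_n(\mathbf X)\triangleq\mathbf A_n\mathbf X\mathbf A_n^\top+\mathbf W_n$. Sensor $n$ runs a Kalman filter in steady state. Its error covariance $\bar{\mathbf P}_n$, positive definite innovation covariance $\mathbf S_n$, and gain $\mathbf K_n$ satisfy

$$
\begin{aligned}
\mathbf S_n&=\mathbf C_n\zeta_n(\bar{\mathbf P}_n)\mathbf C_n^\top+\mathbf Z_n,\\
\mathbf K_n&=\zeta_n(\bar{\mathbf P}_n)\mathbf C_n^\top\mathbf S_n^{-1},\\
\bar{\mathbf P}_n&=(\mathbf I-\mathbf K_n\mathbf C_n)\zeta_n(\bar{\mathbf P}_n).
\end{aligned}
$$

Consequently,

$$
\mathbf Q_n\triangleq\zeta_n(\bar{\mathbf P}_n)-\bar{\mathbf P}_n=\mathbf K_n\mathbf S_n\mathbf K_n^\top\succeq\mathbf 0. \tag{1}
$$

The filters in [1] are assumed stable. The error bounds used there come from [2], where $(\mathbf A_n,\mathbf W_n^{1/2})$ is controllable. Either hypothesis suffices here, and it is needed only for sensor 1.

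**Assumption 1 (Stable Local Filter).** Either $\rho((\mathbf I-\mathbf K_1\mathbf C_1)\mathbf A_1)<1$, or the pair $(\mathbf A_1,\mathbf W_1^{1/2})$ is stabilizable.

Some such hypothesis is indispensable. If $\mathbf W_n=\bar{\mathbf P}_n=\mathbf 0$ for all $n$, the error vanishes whatever the channel does.

### B. Markov Channel

There are $M<N$ frequencies, indexed by $\mathcal M=\{1,\dots,M\}$. Their joint state $\mathbf h(t)$, $t\ge0$, is an irreducible aperiodic Markov chain on $\{\mathbf h_1,\dots,\mathbf h_{\bar M}\}\subseteq\{0,1\}^M$, independent of the processes. In state $\mathbf h_j$, a packet on frequency $m$ is delivered if $h_{j,m}=1$ and lost otherwise.

The transition probabilities are $p_{i,j}$, and the initial distribution is arbitrary. The distribution of $\mathbf h(t)$ converges to the stationary distribution $\boldsymbol\beta$, whose smallest entry $\beta_{\min}$ is positive.

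**Assumption 2 (Delayed Channel State).** In slot $t$, the scheduler knows $\mathbf h(t-1)$ but does not observe $\mathbf h(t)$.

### C. Transmission Scheduling and Remote Estimation

**Assumption 3 (No Duplication).** In any slot, a packet uses at most one frequency, and a frequency carries at most one packet.

Let $\gamma_n(t)\in\{0,1\}$ indicate that the current estimate of sensor $n$ is delivered in slot $t\ge1$. The age of information (AoI) satisfies $\phi_n(t+1)=1$ if $\gamma_n(t)=1$, and $\phi_n(t+1)=\phi_n(t)+1$ otherwise. The initial ages $\phi_n(1)$ are arbitrary fixed positive integers. Hence, for $t>k\ge0$,

$$
\phi_n(t)>k\iff\gamma_n(t-k)=\dots=\gamma_n(t-1)=0. \tag{2}
$$

The remote estimator predicts forward from the latest delivered estimate. Its error covariance is $\mathbf P_n(t)=\zeta_n^{\phi_n(t)}(\bar{\mathbf P}_n)$, where the exponent denotes iteration.

A policy is *deterministic stationary* if its decision in slot $t$ is a fixed function of $\phi_1(t),\dots,\phi_N(t)$ and $\mathbf h(t-1)$. More generally, let $\mathcal F_t$ be generated by $\mathbf h(0),\dots,\mathbf h(t)$ and a random seed independent of the channel and the processes. A policy is *causal* if its decision in slot $t$ is $\mathcal F_{t-1}$-measurable. Deterministic stationary policies are causal.

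**Definition 1.** The remote estimator is *average mean-square stabilizable* if some deterministic stationary policy achieves

$$
J\triangleq\sum_{n=1}^N\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E[\operatorname{Tr}\mathbf P_n(t)]<\infty .
$$

The next lemma contains everything we need about the plants.

**Lemma 1.** *Let $d_n(k)\triangleq\operatorname{Tr}\big(\mathbf A_n^k\mathbf Q_n(\mathbf A_n^k)^\top\big)\ge0$. Under any causal policy,*

$$
\mathsf E[\operatorname{Tr}\mathbf P_n(t)]=\operatorname{Tr}\bar{\mathbf P}_n+\sum_{k=0}^\infty d_n(k)\,\mathsf{Prob}[\phi_n(t)>k]. \tag{3}
$$

*Moreover, $\limsup_k d_n(k)^{1/k}\le\rho_{\max}^2$. If $\rho_{\max}\ge1$ and Assumption 1 holds, there is $\delta>0$ such that $d_1(k)\ge\delta\rho_{\max}^{2k}$ for all $k\ge0$.*

*Proof.* By (1),

$$
\zeta_n^{k+1}(\bar{\mathbf P}_n)-\zeta_n^k(\bar{\mathbf P}_n)=\mathbf A_n^k\mathbf Q_n(\mathbf A_n^k)^\top .
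$$

Summing over $0\le k<\phi_n(t)$ and taking traces and expectations gives (3). The upper bound follows from Gelfand's formula $\|\mathbf X^k\|^{1/k}\to\rho(\mathbf X)$ [10].

For the lower bound we use the standard Hautus eigenvector argument. Choose $\boldsymbol\xi$ with $\boldsymbol\xi^*\boldsymbol\xi=1$ and $\boldsymbol\xi^*\mathbf A_1=a\boldsymbol\xi^*$, where $|a|=\rho_{\max}$. Then

$$
d_1(k)\ge\boldsymbol\xi^*\mathbf A_1^k\mathbf Q_1(\mathbf A_1^k)^\top\boldsymbol\xi=\delta\rho_{\max}^{2k},
\qquad \delta\triangleq\boldsymbol\xi^*\mathbf Q_1\boldsymbol\xi .
$$

By (1),

$$
\delta=\boldsymbol\xi^*\mathbf K_1\mathbf S_1\mathbf K_1^\top\boldsymbol\xi
=(|a|^2-1)\,\boldsymbol\xi^*\bar{\mathbf P}_1\boldsymbol\xi+\boldsymbol\xi^*\mathbf W_1\boldsymbol\xi .
$$

If $\delta=0$, then $\boldsymbol\xi^*\mathbf K_1=\mathbf 0$ and $\boldsymbol\xi^*\mathbf W_1^{1/2}=\mathbf 0$. So $a$ is both an eigenvalue of $(\mathbf I-\mathbf K_1\mathbf C_1)\mathbf A_1$ and an uncontrollable mode of $(\mathbf A_1,\mathbf W_1^{1/2})$. Since $|a|\ge1$, this contradicts Assumption 1. ∎

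## III. Key Results

### A. Stability Condition

A vector $\mathbf v\in\mathcal M^{\bar M}$ encodes the rule "use frequency $v_i$ after observing $\mathbf h_i$". Its packet-loss matrix is

$$
[\mathbf E(\mathbf v)]_{i,j}\triangleq p_{i,j}\,(1-h_{j,v_i}).
$$

Row $i$ depends only on $v_i$, and $\|\mathbf E(\mathbf v)\|\le1$. Following [1], define

$$
\lambda_L\triangleq\min_{\mathbf v_1,\dots,\mathbf v_L}\rho\big(\mathbf E(\mathbf v_1)\cdots\mathbf E(\mathbf v_L)\big)^{1/L},
\qquad
\lambda_\infty\triangleq\liminf_{L\to\infty}\lambda_L .
$$

Repeating a product $q$ times shows that $\lambda_{qL}\le\lambda_L$. Hence $\lambda_\infty=\inf_L\lambda_L\le1$.

**Theorem 1.** *Consider the system of Section II under Assumptions 1–3.*

*(a) If $\rho_{\max}^2\lambda_\infty\ge1$, then $\mathsf E[\operatorname{Tr}\mathbf P_1(t)]\to\infty$ under every causal policy.*

*(b) If $\rho_{\max}^2\lambda_\infty<1$, then some deterministic stationary policy achieves $\sup_t\mathsf E[\operatorname{Tr}\mathbf P_n(t)]<\infty$ for all $n$.*

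*In particular, as stated in [1, Theorem 1], the remote estimator is average mean-square stabilizable if and only if*

$$
\rho_{\max}^2\lambda_\infty<1 .
$$

Because the rows of $\mathbf E(\mathbf v)$ are chosen independently, the result of [8], [9] turns this into a finite test.

**Corollary 1.** *We have $\lambda_L=\lambda_1$ for every $L$. Thus, under the assumptions of Theorem 1, the remote estimator is stabilizable if and only if*

$$
\rho_{\max}^2\min_{\mathbf v}\rho(\mathbf E(\mathbf v))<1 .
$$

The proof is given in the Appendix. Theorem 1 does not depend on it.

**Remark 1 (Computations).** It is suggested in [1, Remark 1] that $\lambda_\infty$ may not be attained, and that it be approximated through longer products. Corollary 1 shows that $L=1$ is already exact.

**Example 1.** Suppose exactly one of two frequencies is on, and it stays on in the next slot with probability $p\in(0,1)$. Using a fixed frequency gives $\rho(\mathbf E(\mathbf v))=p$, and so does using the frequency last seen off. Using the frequency last seen on gives $1-p$. The exact condition is therefore $\rho_{\max}^2\min\{p,1-p\}<1$. □

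### B. Proof of Necessity

#### 1) Analysis of the AoI Tail

Define $\mathbf u_0\triangleq\mathbf 1$ and

$$
[\mathbf u_{k+1}]_i\triangleq\min_{m\in\mathcal M}\sum_j p_{i,j}(1-h_{j,m})[\mathbf u_k]_j. \tag{4}
$$

The minimizers for the different $i$ form a vector $\mathbf v_{k+1}$ with $\mathbf u_{k+1}=\mathbf E(\mathbf v_{k+1})\mathbf u_k$. An induced norm dominates the spectral radius, so for $k\ge1$,

$$
\|\mathbf u_k\|=\|\mathbf E(\mathbf v_k)\cdots\mathbf E(\mathbf v_1)\|\ge\lambda_k^k\ge\lambda_\infty^k. \tag{5}
$$

Fix any causal policy. We claim that for all $s,k\ge0$,

$$
\mathsf{Prob}[\gamma_1(s+1)=\dots=\gamma_1(s+k)=0\mid\mathcal F_s]\ge[\mathbf u_k]_i
\quad\text{on }\{\mathbf h(s)=\mathbf h_i\}. \tag{6}
$$

This is trivial for $k=0$. Suppose it holds for $k$ and all $s$. Conditioning first on $\mathcal F_{s+1}$ shows that the probability for $k+1$ is at least

- $\sum_jp_{i,j}(1-h_{j,m})[\mathbf u_k]_j$, if sensor 1 is assigned frequency $m$ in slot $s+1$;
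- $\sum_jp_{i,j}[\mathbf u_k]_j$, if sensor 1 is not scheduled in that slot.

Here we used that the assignment is $\mathcal F_s$-measurable. Both sums are at least $[\mathbf u_{k+1}]_i$ by (4), which proves (6).

Now take $s=t-k-1$ and let $t\to\infty$. By (2), (5) and (6), for every fixed $k\ge1$,

$$
\liminf_{t\to\infty}\mathsf{Prob}[\phi_1(t)>k]\ge\boldsymbol\beta^\top\mathbf u_k\ge\beta_{\min}\lambda_\infty^k. \tag{7}
$$

#### 2) Proof of Theorem 1(a)

Suppose $\rho_{\max}^2\lambda_\infty\ge1$. Since $\lambda_\infty\le1$, we have $\rho_{\max}\ge1$. Lemma 1, Fatou's lemma and (7) give

$$
\liminf_{t\to\infty}\mathsf E[\operatorname{Tr}\mathbf P_1(t)]
\ge\delta\beta_{\min}\sum_{k=1}^\infty(\rho_{\max}^2\lambda_\infty)^k=\infty .
$$

The time averages then diverge as well, so $J=\infty$. ∎

**Remark 2.** The bound (5) takes the place of [1, Lemma 5], which equates the lower limits of the $L$th roots of diagonal entries and of spectral radii of length-$L$ products. That lemma does not hold as stated. If every factor is $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, its two sides are $0$ and $1$. The proof above shows that the theorem is unaffected.

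### C. Proof of Sufficiency

#### 1) Policy Construction

Suppose $\rho_{\max}^2\lambda_\infty<1$. Choose a product $\boldsymbol\Pi=\mathbf E(\mathbf v_1)\cdots\mathbf E(\mathbf v_L)$ and a number $\mu>0$ such that

$$
\rho(\boldsymbol\Pi)<\mu^L,\qquad\rho_{\max}^2\mu<1 .
$$

Extend the sequence periodically by $\mathbf v_{l+L}=\mathbf v_l$, and put $\Phi(t)\triangleq\max_n\phi_n(t)$.

In slot $t$, transmit only the packet of the sensor with the largest AoI, breaking ties by the smallest index. If $\mathbf h(t-1)=\mathbf h_i$, use frequency $[\mathbf v_{\Phi(t)}]_i$. This policy is deterministic stationary. It is essentially the persistent serial policy of [1], written in the oldest-first form of [4], [5].

#### 2) Analysis of the AoI Tail

*A run of losses is exponentially unlikely.* Each loss increases $\Phi$ by one. So, given $\mathcal F_s$ with $\mathbf h(s)=\mathbf h_i$ and $\Phi(s+1)=f$, the next $\ell$ packets are all lost with probability

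$$
[\mathbf E(\mathbf v_f)\cdots\mathbf E(\mathbf v_{f+\ell-1})\mathbf 1]_i .
$$

Removing fewer than $L$ factors from each end of this product leaves a power $\boldsymbol\Pi^q$ with $q\ge0$ and $\ell-2L\le qL\le\ell$. The removed factors have norm at most one. By Gelfand's formula, $\|\boldsymbol\Pi^q\|/\mu^{qL}$ is bounded in $q$. Hence there is a constant $\kappa$ such that, for all $s,\ell\ge0$,

$$
\mathsf{Prob}[\text{no delivery in slots }s+1,\dots,s+\ell\mid\mathcal F_s]\le\kappa\mu^\ell. \tag{8}
$$

*While one sensor waits, at most $N-1$ packets are delivered.* Consider a window of consecutive slots in which sensor $n$ has no delivery. Once another sensor has a delivery in the window, its AoI stays strictly below that of sensor $n$ for the rest of the window. It is therefore not scheduled again there.

Let $t>k$. By (2), the event $\phi_n(t)>k$ forces the preceding $k$ slots to contain $j\le N-1$ deliveries. Their positions can be chosen in $\binom kj$ ways. Each choice leaves $j+1$ possibly empty runs of losses, of total length $k-j$. Applying (8) to these runs, from the last to the first, gives

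$$
\mathsf{Prob}[\phi_n(t)>k]\le\sum_{j=0}^{N-1}\binom kj\kappa^{j+1}\mu^{k-j}\le\kappa'(k+1)^{N-1}\mu^k, \tag{9}
$$

where $\kappa'$ does not depend on $n$, $t$ or $k$.

#### 3) Proof of Theorem 1(b)

Let $b\triangleq\Phi(1)$. Since $\phi_n(t)<b+t$, the event $\phi_n(t)>k+b$ is empty unless $t>k$. In that case its probability is bounded by (9). Thus (3) gives, for all $t$,

$$
\mathsf E[\operatorname{Tr}\mathbf P_n(t)]
\le\operatorname{Tr}\bar{\mathbf P}_n+\sum_{k=0}^{b-1}d_n(k)
+\kappa'\sum_{k=0}^\infty d_n(k+b)(k+1)^{N-1}\mu^k .
$$

The right-hand side does not depend on $t$. It is finite by Lemma 1 and the root test, because $\rho_{\max}^2\mu<1$. In particular, $J<\infty$. ∎

## IV. Conclusions

The stability condition of [1] follows from a comparison of two exponential rates. The weights in (3) grow like $\rho_{\max}^{2k}$. No causal policy brings the long-run AoI tail below a constant multiple of $\lambda_\infty^k$, and oldest-first scheduling comes arbitrarily close to that rate. Sharing the channels among $N$ sensors costs only the polynomial factor in (9), which explains why $N$ does not appear in the condition.

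## Appendix

### Proof of Corollary 1

We reproduce the row-exchange argument of Kozyakin [9]. It uses the continuity of the spectral radius and Perron's theorem: a matrix with positive entries has positive left and right eigenvectors for its spectral radius [10].

We already know that $\lambda_L\le\lambda_1$. For $\epsilon>0$, put $\mathbf E_\epsilon(\mathbf v)\triangleq\mathbf E(\mathbf v)+\epsilon\mathbf 1\mathbf 1^\top$. Let $\mathbf v^\star$ minimize $\rho(\mathbf E_\epsilon(\mathbf v))$, let $\sigma_\epsilon$ be the minimum, and let $\mathbf r>\mathbf 0$ satisfy $\mathbf E_\epsilon(\mathbf v^\star)\mathbf r=\sigma_\epsilon\mathbf r$. We claim that

$$
\mathbf E_\epsilon(\mathbf v)\mathbf r\ge\sigma_\epsilon\mathbf r\quad\text{for all }\mathbf v. \tag{10}
$$

Suppose this fails in row $i$ for some $\mathbf v$. Form $\mathbf v'$ by replacing the $i$th entry of $\mathbf v^\star$ with $v_i$. Only row $i$ of the matrix changes, so $\mathbf E_\epsilon(\mathbf v')\mathbf r\le\sigma_\epsilon\mathbf r$, with strict inequality in row $i$. Multiplying by a positive left Perron vector of $\mathbf E_\epsilon(\mathbf v')$ gives $\rho(\mathbf E_\epsilon(\mathbf v'))<\sigma_\epsilon$, a contradiction.

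By (10), every product $\boldsymbol\Pi_\epsilon=\mathbf E_\epsilon(\mathbf v_1)\cdots\mathbf E_\epsilon(\mathbf v_L)$ satisfies $\boldsymbol\Pi_\epsilon\mathbf r\ge\sigma_\epsilon^L\mathbf r$. Multiplying by its left Perron vector gives $\rho(\boldsymbol\Pi_\epsilon)\ge\sigma_\epsilon^L$. As $\epsilon\to0$ we have $\sigma_\epsilon\to\lambda_1$, and hence $\lambda_L\ge\lambda_1$. The stability criterion now follows from Theorem 1. ∎
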